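# Levin Tree Search with Optimal Search-and-Learn Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin Tree Search (LTS) with context models has a convex loss, which gives $O(\sqrt T)$ regret over $T$ problems against a competitor that must reuse the learner's solutions. Orseau, Hutter and Lelis [2023] asked for a guarantee against a competitor that receives the same problems and finds its own solutions. We give such a guarantee, even when the competitor pays only for the nodes it actually visits, and we determine the minimax regret in that setting. For a context model with $k\ge2$ free parameters, and competitors whose LTS loss is at most $B$ per problem, the minimax regret is
$$B\cdot\min\{T^{3/5},\;B^{k/2}\sqrt T\}$$
up to factors that are polylogarithmic in $B$ and independent of $T$. No bound on the gradients is needed, and the lower bound holds for every search algorithm. In place of convexity, we show that the search time is a linear function, of small norm, of features that depend only on the parameters.

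## 1 Introduction

We study an agent that solves a sequence of deterministic search problems and learns from each one. Its aim is to visit few nodes in total.

LTS [Orseau et al., 2018] orders the nodes by their depth divided by their probability under a policy. This ratio, called the LTS loss, bounds the search time. Orseau et al. [2023] proved that the loss is convex in the parameters of a context model. They deduced a regret of $O(|\mathcal A||\mathcal Q|G\sqrt T\ln(1/\varepsilon_{\rm low}))$, where $\mathcal A$ and $\mathcal Q$ are the sets of actions and contexts, $G$ is the largest observed gradient, and $\varepsilon_{\rm low}$ sets the range of the parameters.

That guarantee evaluates the competitor on the solutions found by the learner. A learner can therefore have no regret while it keeps overlooking solutions that are much easier to find. The authors left open whether one can compete on the same *problems*. Later work tightens the search bound and adds rerooting [Orseau et al., 2024; 2026], but its convex loss is again defined for given solution trajectories. To our knowledge the question has remained open.

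In this paper we answer it and find the optimal rate (Theorem 3). Our guarantee is stronger in three respects. The competitor finds its own solutions. It is charged its actual search time, which can be far below its loss. Finally, the bound depends on the competitor's loss instead of $G$, which can be exponential in the solution depth even when the competitor is fast. The price is an exponential dependence on the number of parameters in the coefficient of $\sqrt T$, and we prove that this is unavoidable.

The closest techniques come from online algorithm selection. Streeter et al. [2007] learn how to interleave solvers by occasionally paying for full information. This is label-efficient prediction [Cesa-Bianchi et al., 2005], whose rate is $T^{2/3}$. We lower the exponent to $3/5$ by also learning from the ordinary searches. Balcan et al. [2020] observe that one run of an algorithm can reveal its loss on a whole cell of parameters, and apply Exp3-SET [Alon et al., 2017]. Our $\sqrt T$ learner is an instance of their method. What is new there is the count of the cells and the proof that the resulting bound is optimal.

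After the definitions (Section 2), we state the main theorem (Section 3) and reduce the model to finitely many parameter vectors (Section 4). We then prove the linear representation (Section 5) and derive the upper bounds (Section 6). The lower bound is proved in Appendix A.

## 2 Notation and Problem Definition

We write $[t]=\{1,\dots,t\}$, and $\mathbb 1[\cdot]$ for indicators. A *problem* is a rooted tree, possibly infinite, in which some non-root nodes are *solutions*. A node $n$ has depth $d(n)$. The edges to its children carry distinct labels from a finite action set $\mathcal A$. These labels form the set $\mathcal A(n)$, which may be a singleton or empty.

A *context model* has a finite set $\mathcal Q$ of contexts, partitioned into a collection $\mathcal M$ of mutex sets. A *configuration* consists of one context from each mutex set, and each node carries an arbitrary configuration $\mathcal Q(n)$. The parameters are $\beta\in\mathcal B=[\ln\varepsilon_{\rm low},0]^{\mathcal Q\times\mathcal A}$, where $0<\varepsilon_{\rm low}<1$. At node $n$, action $a\in\mathcal A(n)$ has probability proportional to $\exp\sum_{c\in\mathcal Q(n)}\beta_{c,a}$. The product of these probabilities from the root to $n$ is $\pi(n;\beta)$. As in the loss analysed by Orseau et al. [2023], there is no uniform mixing and no pruning.

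The *dimension* of the model is its number of free parameters,
$$k=(|\mathcal Q|-|\mathcal M|+1)(|\mathcal A|-1).$$
We assume $k\ge2$. This holds as soon as there are three actions, or two actions and a mutex set with two contexts.

A *learner* receives, one at a time, $T$ problems that are fixed in advance. The root is visited for free, and any child of a visited node can be visited at unit cost. A visit reveals the node's configuration, its actions, and whether it is a solution. The learner must visit a solution before moving to the next problem. It may randomize, and it may keep searching after a solution is found. Its total number of visits on problem $t$ is $X_t$.

The learner knows $T$ and an integer $B\ge3$. Constants may depend on the context model, including $\varepsilon_{\rm low}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $C(\ln B)^C$ for such a constant $C$. They hide no dependence on $T$.

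## 3 Levin Tree Search

The *cost* of a node is $\ell(n,\beta)=d(n)/\pi(n;\beta)$, which strictly increases from parent to child. LTS visits the nodes in order of cost, with ties broken lexicographically by action sequence. On problem $t$, let $N_t(\beta)$ be its number of visits up to and including the first solution. Let $f_t(\beta)$ be the least cost of a solution.

**Theorem 1** (LTS bound; Orseau et al. [2023], Theorem 1). *For every $\beta$ and $\tau\ge0$, at most $\tau$ non-root nodes of a problem have cost at most $\tau$. In particular, $N_t(\beta)\le f_t(\beta)$.*

**Example 2** (No regret on the wrong solutions). Take one context, two actions and $\varepsilon_{\rm low}=1/4$. Two paths leave the root, with a solution at depth $2d$ on the left and one at depth $d$ on the right. Parameters that give probability $4/5$ to the left assign these solutions the costs $2.5d$ and $5d$. LTS returns the left one, for which the parameters are already optimal. If this problem is repeated, a learner that keeps its parameters has zero regret on its own solutions. Yet it makes at least $2d$ visits per problem, where the mirrored parameters make at most $1.25d$.

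Call $\beta$ *admissible* for a sequence of problems if $f_t(\beta)\le B$ for all $t$. Other parameters may have arbitrarily large losses. The minimax regret on the same problems is
$$\mathcal R^*(B,T)=\inf_{\text{learners}}\ \sup\ \Big(\mathbb E\sum_{t\in[T]}X_t-\sum_{t\in[T]}N_t(\beta)\Big),$$
where the supremum is over sequences of problems and admissible $\beta$.

**Theorem 3** (Minimax search-and-learn regret). *For every context model of dimension $k\ge2$, all sufficiently large $B$ and all $T\ge1$,*
$$\mathcal R^*(B,T)=\tilde\Theta\Big(B\min\{T^{3/5},\ B^{k/2}\sqrt T\}\Big).$$

The upper bounds are Theorems 9 and 10, which hold for every $B\ge3$. Since $N_t\le f_t$, they also bound the regret against $\sum_tf_t(\beta)$, the cumulative LTS loss minimized over all choices of solutions. This is the competitor in the question of Orseau et al. [2023].

**Remark 4.** Randomization is necessary. Let the root have two leaves, and put the solution in the leaf that a deterministic learner would visit second. The learner makes $2T$ visits, while one of the two fixed orders makes at most $3T/2$.

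## 4 Context Models

We first choose coordinates. Fix an action $a_0$ and a configuration $C_0$. Call a configuration *basic* if it differs from $C_0$ in at most one mutex set. For a configuration $C$ and an action $a$, define
$$x_{C,a}=\sum_{c\in C}(\beta_{c,a}-\beta_{c,a_0}).$$
Let $x=(x_1,\dots,x_k)$ list these numbers for basic $C$ and $a\ne a_0$.

**Lemma 5.** *As $\beta$ ranges over $\mathcal B$, the vector $x$ covers a neighbourhood of $0\in\mathbb R^k$. The inverse of each action probability is a Laurent polynomial of bounded degree in $e^{x_1},\dots,e^{x_k}$.*

*Proof.* Each basic configuration other than $C_0$ contains a context that no other basic configuration contains. Hence the $k$ linear forms are independent. They vanish at the centre of $\mathcal B$, which gives the first claim.

For any $C$, the difference $x_{C,a}-x_{C_0,a}$ is the sum of the differences obtained by changing one mutex set of $C_0$ at a time. So $x_{C,a}$ is an integer combination of the $x_i$. The inverse probability of $a$ at $n$ is $\sum_{a'\in\mathcal A(n)}\exp(x_{\mathcal Q(n),a'}-x_{\mathcal Q(n),a})$, which gives the second claim. ∎

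The *kind* of an edge with label $a$ leaving $n$ is the triple $(\mathcal Q(n),\mathcal A(n),a)$. Let $D$ be the number of kinds with $|\mathcal A(n)|\ge2$, and let $y(\beta)\in\mathbb R^D$ list their negative log-probabilities. The *profile* $v(n)\in\mathbb N^D$ counts the edges of each such kind on the path to $n$. Then
$$\ell(n,\beta)=d(n)\exp\langle v(n),y(\beta)\rangle.\tag{1}$$

By compactness, the entries of $y$ are at least some $y_{\min}>0$ on $\mathcal B$. Define
$$\mathcal P=\{v\in\mathbb N^D:\|v\|_1\le(\ln B)/y_{\min}\},\qquad m=|\mathcal P|=\tilde O(1),$$
$$\mathcal F=\{\beta\mapsto d\,e^{\langle v,y(\beta)\rangle}:d\in[B],\ v\in\mathcal P\},\qquad U=mB.$$
Thus $|\mathcal F|\le U$, and $\mathcal F$ contains the constant function $B$.

Let $\mathcal U_t$ be the set of non-root nodes of problem $t$ that cost at most $B$ for some $\beta\in\mathcal B$. Their profiles lie in $\mathcal P$ and their cost functions lie in $\mathcal F$. Together with the root they form a subtree.

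Our learners use two operations.

- A *run* with $\beta$ is LTS restricted to the nodes of cost at most $B$. It stops at the first solution, and *fails* if there is none.
- A *sweep* visits all of $\mathcal U_t$. It finds a solution whenever an admissible parameter exists, and it reveals the outcome of every possible run.

Define
$$c_t(\beta)=(\text{number of visits of the run with }\beta)+U\cdot\mathbb 1[\text{the run fails}].$$
For admissible $\beta$ we have $c_t(\beta)=N_t(\beta)$.

We use Warren's theorem in the following form [Warren, 1968; Goldberg and Jerrum, 1995]. Any $s\ge k$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables realize at most $(8e\Delta s/k)^k$ sign vectors in $\{-,0,+\}^s$. By Lemma 5, a difference of two members of $\mathcal F$ becomes a polynomial of degree $O(\ln B)$ after multiplication by a positive monomial. Therefore
$$\text{any }s\text{ such differences realize }\tilde O(s^k)\text{ sign vectors on }\mathcal B.\tag{2}$$

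**Lemma 6** (Finite reduction). *A sweep makes at most $U$ visits. There is a set $Z\subseteq\mathcal B$, depending only on the model and $B$, with $\ln|Z|=O(\ln B)$, such that every $\beta\in\mathcal B$ has the same runs as some $z\in Z$ on all problems.*

*Proof.* For $v\in\mathcal P$, let $\beta_v$ minimize $\langle v,y(\cdot)\rangle$ on $\mathcal B$. Every node of $\mathcal U_t$ with profile $v$ costs at most $B$ under $\beta_v$. By Theorem 1 there are at most $B$ such nodes, so $|\mathcal U_t|\le mB$.

The signs of all differences of members of $\mathcal F$ determine which nodes cost at most $B$, and in which order they are visited. Put one representative of each sign vector in $Z$, and apply (2) with $s=U^2$. ∎

In particular, a run with $z$, followed by a sweep if it fails, solves problem $t$ in at most $c_t(z)\le2U$ visits.

## 5 Linearity

The function $c_t$ is a step function of the parameters, so convex optimization does not apply to it. We show that it is linear in suitable features.

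Call a family of real functions on $Z$ *$R$-linear* if there is one map $\varphi$ from $Z$ to the unit ball of a Euclidean space such that every member equals $\langle\theta,\varphi(\cdot)\rangle$ for some $\theta$ with $\|\theta\|\le R$. The zero function can always be added to such a family.

Suppose two families are $R$-linear and $R'$-linear, with maps $\varphi$ and $\varphi'$. Their pairwise products are $RR'$-linear, using $\varphi\otimes\varphi'$. Their pairwise sums, and hence their union, are $(R+R')$-linear, using $(\sqrt R\,\varphi,\sqrt{R'}\,\varphi')/\sqrt{R+R'}$.

The least such $R$ is known as the $\gamma_2$ factorization norm. Polylogarithmic bounds on it for boxes and for polytopes with fixed facet directions are used in discrepancy theory [Matoušek et al., 2020]. We need a version that is polynomial in the number of directions. Let $\lambda=1+\lceil\log_2|Z|\rceil$.

**Lemma 7.** *Fix a map $y:Z\to\mathbb R^D$ and normals $a_1,\dots,a_s\in\mathbb R^D$. As $b$ ranges over $\mathbb R^s$, the functions*
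$$z\mapsto\mathbb 1\big[\langle a_i,y(z)\rangle\le b_i\text{ for all }i\in[s]\big]$$
*form an $(s\lambda)^{2D}$-linear family.*

Because $Z$ is finite, suitable offsets $b_i$ also represent strict inequalities and omitted inequalities.

*Proof.* First consider a single normal $a$, and sort $Z$ by $\langle a,y(z)\rangle$. The inequality selects a prefix, which is a disjoint union of at most $\lambda$ dyadic blocks. Each point lies in $\lambda$ dyadic blocks. Taking the block indicators divided by $\sqrt\lambda$ as features shows that this family is $\lambda$-linear.

Now use induction on $D$. For $D=0$ the functions are the constants $0$ and $1$. For $D\ge1$, write $y=(y',y_D)$. Each inequality involving $y_D$ has the form $y_D\le u_i(y')$ or $y_D\ge l_j(y')$. The functions $u_i,l_j$ are affine, with linear parts that do not depend on $b$.

Let $g_{ij}(y')$ indicate that $i$ is the first index minimizing $u_i(y')$, that $j$ is the first index maximizing $l_j(y')$, and that all inequalities not involving $y_D$ hold. Our function equals
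$$\sum_{i,j}\mathbb 1[y_D\le u_i(y')]\ \mathbb 1[y_D\ge l_j(y')]\ g_{ij}(y').$$
If there are no upper bounds or no lower bounds, the corresponding index and factor are dropped.

Each $g_{ij}$ is defined by at most $s$ inequalities in dimension $D-1$, with normals that do not depend on $b$. There are at most $s^2$ terms, so the family is $s^2\lambda^2(s\lambda)^{2D-2}$-linear. ∎

**Theorem 8** (Linearity of the search time). *The functions $c_t$ of all possible problems form an $R$-linear family on $Z$, with $R=\tilde O(B)$.*

*Proof.* For each $v\in\mathcal P$ that is the profile of a solution, let $n_v$ be the shallowest such solution, with ties broken lexicographically. By (1), it precedes the other solutions of profile $v$ under every parameter. Hence
$$c_t(z)=\sum_{n\in\mathcal U_t}\mathbb 1\big[\ell(n,z)\le B\text{ and no }n_v\text{ strictly precedes }n\big]+U\cdot\mathbb 1\big[\ell(n_v,z)>B\text{ for all }n_v\big].$$

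Take logarithms in (1). The indicator for $n$ is defined by strict or weak linear inequalities in $y(z)$, with normals $v(n)$ and $v(n)-v$ for $v\in\mathcal P$. It therefore belongs to one of $m$ fixed families, indexed by $v(n)$. The last indicator has the normals $-v$ for $v\in\mathcal P$.

By Lemma 7, each of these $m+1$ families is $\Gamma$-linear, where $\Gamma=((m+1)\lambda)^{2D}=\tilde O(1)$. Since $|\mathcal U_t|\le U$, we can take $R=U(m+1)\Gamma$. ∎

## 6 Online Search-and-Learn Guarantees

Both learners draw $z_t$ from exponential weights, $p_t(z)\propto\exp(-\eta\sum_{s<t}\hat g_s(z))$, where the $\hat g_s$ are loss estimates. If $\eta\hat g_t\ge-1$ always holds, then for every $z\in Z$,
$$\sum_t\big(\langle p_t,\hat g_t\rangle-\hat g_t(z)\big)\le\frac{\ln|Z|}\eta+\eta\sum_t\langle p_t,\hat g_t^2\rangle.\tag{3}$$
This inequality is standard. Since $e^{-u}\le1-u+u^2$ for $u\ge-1$, the logarithm of the total weight increases by at most $-\eta\langle p_t,\hat g_t\rangle+\eta^2\langle p_t,\hat g_t^2\rangle$ at step $t$. Summing, and bounding the final total weight below by the weight of $z$, gives (3).

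### 6.1 Short Horizons

By Theorem 8 we can write $g_t=c_t/R=\langle\theta_t,\varphi(\cdot)\rangle$, where $\|\theta_t\|\le1$ and $\varphi$ is known in advance. For $\alpha>0$, let
$$\Sigma_t=\sum_zp_t(z)\varphi(z)\varphi(z)^\top,\qquad M_t=(\Sigma_t+\alpha I)^{-1},\qquad\kappa_t(z,z')=\varphi(z)^\top M_t\varphi(z').$$

A single run gives the estimate $\kappa_t(z,z_t)g_t(z_t)$ of $g_t(z)$. This is a regularized form of the estimates used for linear and kernel bandits [Dani et al., 2007; Chatterji et al., 2019]. Its mean differs from $g_t(z)$ by
$$r_t(z)=g_t(z)-\sum_{z'}p_t(z')\kappa_t(z,z')g_t(z')=\alpha\,\varphi(z)^\top M_t\theta_t.$$

A sweep reveals $r_t$. We pay for occasional sweeps and use them only to correct this bias, in the spirit of doubly robust estimation [Dudík et al., 2011]. With an independent $\xi_t\sim\text{Bernoulli}(\gamma)$, set
$$\hat g_t(z)=\kappa_t(z,z_t)g_t(z_t)+\frac{\xi_t}{\gamma}\,r_t(z).\tag{4}$$

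**Algorithm 1.** Search-and-learn with corrective sweeps.

```
def search_and_learn(B, T):
  alpha = T^(-1/5);  gamma = T^(-2/5);  eta = T^(-3/5) / 2
  p = uniform distribution on Z
  for t = 1, ..., T:
    z_t ~ p;  xi_t ~ Bernoulli(gamma)
    run with z_t                           # reveals g_t(z_t)
    if the run failed or xi_t == 1: sweep  # reveals g_t on Z
    for z in Z: p(z) *= exp(-eta * ghat_t(z))   # Eq. (4)
    normalize p
```

**Theorem 9.** *Algorithm 1 has expected regret $\tilde O(BT^{3/5})$ against every admissible $\beta$.*

*Proof.* Condition on the past. The estimate (4) is unbiased by the definition of $r_t$. Since $\|M_t\|\le1/\alpha$, we have $|\kappa_t|\le1/\alpha$ and $|r_t|\le1$. Thus $\eta|\hat g_t|\le\eta(1/\alpha+1/\gamma)\le1$.

The eigenvalues $s_i$ of $\Sigma_t$ sum to at most $1$, and $(s_i+\alpha)^2\ge4\alpha s_i$. Therefore
$$\mathbb E\sum_zp_t(z)\kappa_t(z,z_t)^2=\operatorname{tr}(M_t\Sigma_tM_t\Sigma_t)=\sum_i\frac{s_i^2}{(s_i+\alpha)^2}\le\frac1{4\alpha},$$
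$$\langle p_t,r_t^2\rangle=\alpha^2\,\theta_t^\top M_t\Sigma_tM_t\theta_t\le\frac\alpha4.$$
As $|g_t|\le1$, it follows that
$$\mathbb E\langle p_t,\hat g_t^2\rangle\le\frac1{2\alpha}+\frac{\alpha}{2\gamma}=T^{1/5}.$$

Apply (3) to the representative $z$ of $\beta$, for which $c_t(z)=N_t(\beta)$, and take expectations. Since $X_t\le c_t(z_t)+U\xi_t$, the expected regret is at most
$$\big(2R\ln|Z|+R/2+U\big)\,T^{3/5}=\tilde O(BT^{3/5}).\qquad∎$$

### 6.2 Long Horizons

For large $T$ it is better to sweep only after a failure. Each run determines the outcome on a whole cell of parameters, and the number of cells does not grow with $T$.

**Theorem 10.** *There is a learner with expected regret $\tilde O(B^{1+k/2}\sqrt T)$ against every admissible $\beta$.*

*Proof.* Fix a problem. If the run with $z$ returns $n$, let $\phi=\ell(n,\cdot)$. If it fails, let $\phi$ be the constant $B$. Let $C_t(z)$ be the set of $z'\in Z$ at which every difference $\psi-\phi$, for $\psi\in\mathcal F$, has the same sign as at $z$. The learner can compute this set after the run.

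Let $z'\in C_t(z)$. If the run with $z$ returns $n$, then $\ell(n,z')\le B$. Every non-root node preceding $n$ under either parameter has its cost function in $\mathcal F$, so the same nodes precede $n$ under both. If the run fails, the same nodes cost at most $B$ under both parameters. In either case the two runs visit the same set and have the same outcome.

The sets $C_t(z)$ therefore partition $Z$, and $c_t$ is constant on each of them. A returned solution is always one of the nodes $n_v$ from the proof of Theorem 8. So there are at most $m+1$ possible functions $\phi$, and by (2) there are at most $K=\tilde O(B^k)$ cells.

The learner runs with $z_t\sim p_t$, sweeps if the run fails, and uses the Exp3-SET estimate
$$\hat g_t(z)=c_t(z)\,\frac{\mathbb 1[z\in C_t(z_t)]}{p_t(C_t(z_t))}.$$
This estimate is nonnegative and unbiased, and $\mathbb E\langle p_t,\hat g_t^2\rangle\le4U^2K$. Optimizing $\eta$ in (3) bounds the expected regret by $4U\sqrt{KT\ln|Z|}$. ∎

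The same argument applies in the protocol of Orseau et al. [2023], where the learner only chooses parameters and is charged its LTS loss.

**Corollary 11.** *Suppose that $f_t\le B$ on all of $\mathcal B$ for every $t$. There is a randomized learner that chooses $\beta^t\in\mathcal B$, runs LTS until the first solution $n_t$, and satisfies*
$$\mathbb E\sum_t\ell(n_t,\beta^t)-\min_{\beta\in\mathcal B}\sum_tf_t(\beta)=\tilde O\big(B^{1+k/2}\sqrt{T\ln(2T)}\big).$$

*Proof.* Replace $Z$ by a grid of mesh at most $1/T$ in $\mathcal B$, with $\ln|Z|=O(\ln(2T))$. Replace $c_t$ by $f_t$. No run fails, and $f_t=\ell(n_t,\cdot)$ on the observed cell, so the previous proof applies. By (1), $\ln f_t$ is a minimum of $O(\ln B)$-Lipschitz functions. Restricting the competitor to the grid thus costs $O(B\ln B)$ in total. ∎

**Remark 12.** If $B$ and $T$ are unknown, restart the learner of Theorem 10 in epochs $i=1,2,\dots$ of $2^i$ problems, with budget $i+2$. Use breadth-first search whenever a sweep finds no solution. For any $\beta$ with $\sup_tf_t(\beta)<\infty$, only finitely many epochs have too small a budget. The regret is then at most $\sqrt T(\ln T)^{O(1)}$ plus a term independent of $T$.

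## 7 Conclusion

A learner can match, up to sublinear regret, the total search time of LTS with the best context-model parameters for the same problems. The optimal regret grows as $T^{3/5}$ until $T$ is about $B^{5k}$, and as $\sqrt T$ afterwards.

These results count node visits only. Our learners keep one weight per element of $Z$, and the hidden logarithmic exponents grow quickly with the model, so they are not practical for large models. Finding assumptions that allow efficient learners is a natural next step.

The lower bound concerns the competitor's actual search time on unrestricted trees. Smaller regret may be possible against the LTS loss, which is a weaker benchmark, or within a particular domain.

## A Proof of the Lower Bound

All problems use one known tree, and only the solution set is random. The tree has $k$ long corridors and a large group of leaves of equal cost. LTS visits this group without advancing in any corridor, and its parameters control where it pauses. We give a small advantage to one hidden choice of pausing positions. A learner can test about one choice per problem for free, and must pay to test more. The final step is the change-of-measure argument of Auer et al. [2002].

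### A.1 The Tree

A *switch of type $i$* is a node with the basic configuration and the two actions $a,a_0$ that define $x_i$. It gives $a$ the probability $e^{x_i}/(1+e^{x_i})$.

Let $h$ be a large integer, and set $L_0=(k+2h)4^h$ and $L=2^{k+1}L_0$. The tree has a spine whose node at depth $i-1$ is a switch of type $i$, for $i\in[k]$. Action $a$ enters *corridor $i$*, a path of $L$ nodes, and $a_0$ continues along the spine. The spine node at depth $k$ is the root of a complete binary tree of height $2h$ made of switches of type $k$. The number of non-root nodes is $S=\Theta(h4^h)$.

A leaf of the binary tree is *balanced* if its path within that tree uses each action $h$ times. There are $2H=\binom{2h}h\ge4^h/(2h+1)$ balanced leaves. They all have the cost
$$\tau(x)=(k+2h)(2+2\cosh x_k)^h\prod_{i\in[k]}(1+e^{x_i}).$$
Let $\mathcal L_1$ contain the first $H$ of them in lexicographic order, and $\mathcal L_2$ the others.

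**Lemma 13** (Pausing positions). *There is a constant $C_1$ such that, for all large $h$, there are windows $W_1,\dots,W_k\subseteq\{0,\dots,L\}$ of $4^h$ consecutive integers with the following property. For each $u\in\prod_iW_i$, there is a $\beta\in\mathcal B$ under which:*

- *every node costs at most $C_1h4^h$;*
- *the first $u_i$ nodes of corridor $i$ cost less than $\tau$, and its other nodes cost more.*

*Proof.* A node of depth $d$ in corridor $i$ has cost $\tau(x)\,d/\delta_i(x)$, where
$$\delta_i(x)=2^{k-i}L_0\,e^{F_i(x)},\qquad F_i(x)=x_i+\sum_{l>i}\ln\frac{1+e^{x_l}}2+h\ln\frac{1+\cosh x_k}2.$$

Take any targets $t_i\in[0,1/h]$. The intermediate value theorem gives $x_k\in[0,1/h]$ with $F_k=t_k$. The last term of each $F_i$ then lies in $[0,1/h]$. Solve $F_i=t_i$ for $x_i$ in the order $i=k-1,\dots,1$. This gives $|x_i|\le1/h+\sum_{l>i}|x_l|$, and so $\|x\|_\infty\le2^k/h$. For large $h$, Lemma 5 shows that some $\beta\in\mathcal B$ realizes this $x$.

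Each switch edge then has probability at least $\frac12e^{-2^k/h}$, so all costs are $O(h4^h)$. Moreover, the $\delta_i$ range independently over intervals of length at least $L_0/h\ge2\cdot4^h$, contained in $[L_0,L]$. Choosing half-integer values gives the second claim, with $u_i=\lfloor\delta_i\rfloor-i+1$. ∎

From now on, $h$ is the largest integer with $C_1h4^h\le B$. Then $S=\Theta(B)$ and $h=\Theta(\ln B)$. Define
$$\rho=\frac{H^3}{4e^3S^3}=\tilde\Omega(1).$$

### A.2 The Distributions of Solutions

Let $\mu$ make each non-root node a solution independently with probability $\epsilon=1/S$. We define the other distributions by their densities with respect to $\mu$. Call a set of visited nodes $V$ *clear* if it contains no solution. Let $u_i(V)$ count its nodes in corridor $i$, and let $\nu_1(V),\nu_2(V)$ count its nodes in $\mathcal L_1,\mathcal L_2$.

**Leaves.** Let $q=(1-\epsilon)^H$, and let $I_1,I_2$ indicate that $\mathcal L_1,\mathcal L_2$ contain no solution. Set $\Lambda=(I_1-q)(1-I_2)$. Then $|\Lambda|\le1$ and $\mathbb E_\mu\Lambda=0$. Also
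$$\omega(V):=\mathbb E_\mu[\Lambda\mid V\text{ clear}]=\big((1-\epsilon)^{H-\nu_1}-q\big)\big(1-(1-\epsilon)^{H-\nu_2}\big)\in[0,1].$$
This vanishes when $V$ contains none or all of the balanced leaves. Adding one node to $V$ increases it by at most $\epsilon$.

**Corridors.** Fix an integer $1\le J\le4^{h-1}$, and set
$$K=J^k,\qquad b=\lfloor4^{h-1}/J\rfloor,\qquad\sigma=1+S/b=\tilde O(J).$$
Choose $J$ *centres* in each $W_i$, spaced $4b$ apart. On $\{0,\dots,L\}$ define two kinds of functions.

- The plateau $w_{i,l}$ equals $1$ within distance $b$ of the $l$-th centre, equals $0$ at distance $2b$ or more, and is linear in between.
- The ridge $\bar w_i$ is the distance to the nearest centre, divided by $b$ and capped at $1$.

The plateaus of one corridor have disjoint supports. All these functions take values in $[0,1]$ and change by at most $1/b$ per step.

Let $Y_i\in[L]\cup\{\infty\}$ be the position of the first solution in corridor $i$. For any of the functions $w$ above, define
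$$\Psi_i[w]=\begin{cases}w(Y_i)+S\,\big(w(Y_i-1)-w(Y_i)\big)&\text{if }Y_i\le L,\\ w(L)&\text{if }Y_i=\infty.\end{cases}$$
Then $|\Psi_i[w]|\le\sigma$, and
$$\mathbb E_\mu\big[\Psi_i[w]\mid Y_i>u\big]=w(u).\tag{5}$$
Equation (5) follows by backward induction from $u=L$, because
$$\epsilon\big(w(u)+S(w(u-1)-w(u))\big)+(1-\epsilon)w(u)=w(u-1).$$

**Densities.** For $0<\delta\le1/(4\sigma^k)$ and $j\in[J]^k$, let
$$\frac{dP_0}{d\mu}=1+\frac{\Lambda}{4k\sigma}\sum_i\Psi_i[\bar w_i],\qquad\frac{dP_j}{d\mu}=\frac{dP_0}{d\mu}-\delta\,\Lambda\prod_i\Psi_i[w_{i,j_i}].$$
These densities are at least $3/4$ and $1/2$, respectively. They integrate to $1$, since $\Lambda$ has mean zero and is independent of the corridors. Let $\beta_j$ be the parameter of Lemma 13 that pauses at the $j_i$-th centre of each corridor $i$.

**Empty solution sets.** These distributions can produce a problem with no solution. We then charge both sides $S$ visits and restore the learner to its state before that problem. The resulting regret equals the regret on the solvable subsequence. That subsequence can be padded to length $T$ with problems whose only non-root node is a solution. Every $\beta_j$ is admissible for the padded sequence. A lower bound on the expected regret under these distributions is therefore a lower bound on $\mathcal R^*(B,T)$.

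### A.3 Cost and Information of One Search

Consider a deterministic strategy for one problem. We may assume that it never visits a node twice. Let $V_s$ be the set of its first $s$ visits when no solution is found, for $0\le s\le S$. Let $X^+$ be its number of visits after the first solution, which is $0$ if there is none. Define
$$\operatorname{pen}=\frac1{4k\sigma}\sum_{s<S}(1-\epsilon)^s\omega(V_s)\sum_i\bar w_i(u_i(V_s)),$$
$$\operatorname{gain}_j=\sum_{s<S}(1-\epsilon)^s\omega(V_s)\prod_iw_{i,j_i}(u_i(V_s)).$$
These quantities are nonnegative. Disjointness of the plateaus gives $\sum_j\operatorname{gain}_j\le S$.

**Lemma 14** (Cost). *Let $C^*=\sum_{s<S}(1-\epsilon)^s$. The expected number of visits is*
$$C^*+\operatorname{pen}+\mathbb E_0X^+\ \text{ under }P_0,\qquad C^*+\operatorname{pen}-\delta\operatorname{gain}_j+\mathbb E_jX^+\ \text{ under }P_j.$$
*LTS with $\beta_j$ has $X^+=0$, $\operatorname{pen}=0$ and $\operatorname{gain}_j\ge\rho S$.*

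*Proof.* The number of visits is $X^++\sum_{s<S}\mathbb 1[V_s\text{ clear}]$. The probability that $V_s$ is clear is $(1-\epsilon)^s$ times the conditional $\mu$-mean of the density. Independence and (5) give the two formulas.

Consider LTS with $\beta_j$. If $\omega(V_s)>0$, it has visited some but not all balanced leaves. It has therefore visited every node of cost below $\tau$ and none of cost above $\tau$. Each $u_i(V_s)$ is then the $j_i$-th centre, where the ridge is $0$ and the plateau is $1$. In particular $\operatorname{pen}=0$.

At least $H/2$ of the sets $V_s$ with $s<S$ have $\nu_2=0$ and $\nu_1\ge H/2$. For these sets,
$$\omega(V_s)=q^2\big((1-\epsilon)^{-\nu_1}-1\big)\big((1-\epsilon)^{-H}-1\big)\ge q^2\epsilon^2H^2/2.$$
Both $q$ and $(1-\epsilon)^s$ are at least $1/e$. Hence $\operatorname{gain}_j\ge H^3/(4e^3S^2)=\rho S$. ∎

The *transcript* of a search lists the visited nodes and which of them were solutions. Let $Q_0$ and $Q_j$ be its laws under $P_0$ and $P_j$.

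**Lemma 15** (Information). *For every strategy,*
$$\sum_{j\in[J]^k}\operatorname{KL}(Q_0\|Q_j)\le2\delta^2\Big(1+\frac{4k\sigma^{2k}}S\big(\operatorname{pen}+\mathbb E_0X^+\big)\Big).$$

*Proof.* Write $\mathbb E'$ for the conditional $\mu$-expectation given the transcript. Under this conditioning the unvisited nodes remain independent. Relative to the law of the transcript under $\mu$, the densities of $Q_0$ and $Q_j$ therefore differ by $\delta\,\mathbb E'\Lambda\prod_i\mathbb E'\Psi_i[w_{i,j_i}]$. The density of $Q_j$ is at least $1/2$. Bounding KL by the $\chi^2$-divergence gives
$$\sum_j\operatorname{KL}(Q_0\|Q_j)\le2\delta^2\,\mathbb E_\mu\Xi,\qquad\Xi=(\mathbb E'\Lambda)^2\prod_{i\in[k]}\ \sum_{l\in[J]}\big(\mathbb E'\Psi_i[w_{i,l}]\big)^2.$$

Call position $u$ of corridor $i$ *sloping* if $w_{i,l}(u-1)\ne w_{i,l}(u)$ for some $l$. At such a position, $\bar w_i(u-1)=1$.

If no solution was found in corridor $i$, its factor in $\Xi$ is at most $1$, by (5). Otherwise $Y_i$ is known. At most one plateau is nonzero on $\{Y_i-1,Y_i\}$, so the factor is at most $\sigma^2$. It is at most $1$ unless $Y_i$ is sloping. We now distinguish three cases.

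1. *At least two solutions are found.* Then $\Xi\le\sigma^{2k}$. Under $\mu$ each new visit finds a solution with probability $\epsilon$, so this case has probability at most $\epsilon\,\mathbb E_\mu X^+$.

2. *Exactly one solution is found, at a sloping position, on visit $s+1$.* Then $\mathbb E'\Lambda$ is the value of $\omega$ at the final visited set. It lies in $[0,1]$ and is at most $\omega(V_s)+\epsilon X^+$. Thus $\Xi\le\sigma^2(\omega(V_s)+\epsilon X^+)$. The first solution occurs on visit $s+1$ with probability $\epsilon(1-\epsilon)^s$. Since the ridge equals $1$ just before a sloping position, this case contributes at most $\epsilon\sigma^2(4k\sigma\operatorname{pen}+\mathbb E_\mu X^+)$.

3. *In every other case,* $\Xi\le1$.

Adding the three cases,
$$\mathbb E_\mu\Xi\le1+\epsilon\big(2\sigma^{2k}\,\mathbb E_\mu X^++4k\sigma^3\operatorname{pen}\big).$$
Finally, $\mathbb E_\mu X^+\le\frac43\mathbb E_0X^+$, and $\sigma^3\le\sigma^{2k}$ because $k\ge2$. ∎

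### A.4 From One Search to the Regret

Fix a learner, and assume that $K\ge4/\rho$. Set
$$\delta=\min\Big\{\frac\rho6\sqrt{\frac KT},\ \frac1{4\sigma^k}\Big\}.$$
Let $\mathcal R_j$ be the expected regret against $\beta_j$ on $T$ independent problems drawn from $P_j$. Let $\mathcal R_0$ be the expected regret under $P_0$ against any one of the $\beta_j$.

Given its random seed and the past transcripts, the learner uses a deterministic strategy on problem $t$. Let $G_j\in[0,ST]$ be the sum of $\operatorname{gain}_j$ over these $T$ strategies, so that $\sum_jG_j\le ST$. By Lemma 14,
$$\mathcal R_0=\mathbb E_0\sum_t(\operatorname{pen}_t+X_t^+),\qquad\mathcal R_j\ge\delta\,(\rho ST-\mathbb E_jG_j).$$

Let $\operatorname{KL}_j$ be the divergence $\operatorname{KL}(\cdot\|\cdot)$ between the joint laws of the seed and all transcripts, under $P_0$ and $P_j$ in that order. The chain rule and Lemma 15 give
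$$\sum_j\operatorname{KL}_j\le2\delta^2\big(T+4k\sigma^{2k}\mathcal R_0/S\big).$$

Suppose that $\mathcal R_0\le ST/(4k\sigma^{2k})$. Then $\sum_j\operatorname{KL}_j\le4\delta^2T$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_j\mathbb E_jG_j\le\frac1K\sum_j\Big(\mathbb E_0G_j+ST\sqrt{\operatorname{KL}_j/2}\Big)\le ST\Big(\frac1K+\delta\sqrt{\frac{2T}K}\Big)\le\frac{\rho ST}2.$$
Hence $\mathcal R_j\ge\delta\rho ST/2$ for some $j$.

Whether or not the supposition holds, we obtain
$$\mathcal R^*(B,T)\ge S\min\Big\{\frac T{4k\sigma^{2k}},\ \frac{\rho^2\sqrt{KT}}{12},\ \frac{\rho T}{8\sigma^k}\Big\}=\tilde\Omega\Big(B\min\Big\{\frac T{K^2},\ \sqrt{KT}\Big\}\Big),$$
using $S=\Theta(B)$, $\sigma^k=\tilde O(K)$ and $\rho=\tilde\Omega(1)$.

It remains to choose
$$J=\max\Big\{\big\lceil(4/\rho)^{1/k}\big\rceil,\ \min\big\{\lfloor T^{1/(5k)}\rfloor,\ 4^{h-1}\big\}\Big\}.$$
For large $B$ this satisfies $J\le4^{h-1}$ and $K\ge4/\rho$. Moreover $K=\tilde\Theta(K_*)$, where $K_*=\min\{T^{1/5},B^k\}$. Since $K_*^5\le T$, we have $T/K_*^2\ge\sqrt{K_*T}$. Therefore
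$$\mathcal R^*(B,T)=\tilde\Omega\big(B\sqrt{K_*T}\big)=\tilde\Omega\Big(B\min\{T^{3/5},\ B^{k/2}\sqrt T\}\Big).$$
Together with Theorems 9 and 10, this proves Theorem 3. ∎
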